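\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\mathcal{EP}}
\newcommand{\pp}{\mathcal{PP}}
\newcommand{\solver}{\textsc{EPSolver}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{An Unbounded Quantum Advantage in Local Differential Privacy}
\author{Claude}
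\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that users with \emph{classical} data can gain an unbounded advantage in sample complexity by sending locally private \emph{quantum} states. At a fixed privacy level, the advantages known before were constant factors. We follow Joseph, Mao, and Roth in embedding a communication problem into a statistical one. For every fixed $\eps \in (0,1]$, we 1) give a hypothesis testing problem over a data universe $\X$ that a two-round quantum protocol solves with $O(1)$ users, while every classical protocol, even a fully interactive one, needs $\Omega(\log|\X|)$ users, 2) obtain the same gap with a noninteractive quantum protocol for a search problem, and 3) show that the gap is tight: whatever a sequentially interactive quantum protocol does with $O(1)$ users can be done classically with $O(\log|\X|)$.
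\end{abstract}

\section{Introduction}
\label{sec:intro}
\emph{Differential privacy}~\cite{DMNS06} limits how much the output of a computation can reveal about one person's record. In its \emph{local} form~\cite{KLNRS11}, nobody is trusted to collect the records. Each of $n$ users keeps her own, and the guarantee must hold for everything that she sends to the analyst. The cost of this guarantee is measured by sample complexity: the number of users, with records drawn i.i.d.\ from an unknown distribution, that it takes to solve a statistical problem.

Local privacy has a direct quantum counterpart~\cite{YH20}. A user with classical record $r$ sends a quantum state $\rho_r$, and we require that every measurement of this state be an $\eps$-differentially private function of $r$. The data, the task, and the protection given to the user are all unchanged, so the classical and quantum models can be compared on equal terms. How much do quantum messages help?

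So far the answer has been: a little. For binary records they do not help at all~\cite{YH20}. For larger universes they improve the error exponents of certain hypothesis tests~\cite{NPLB25}, but as $\eps \to 0$ the best improvement for those tests is a factor between $3/2$ and $2$, however large the universe~\cite{Y26}. Letting each user share entanglement with the analyst gives the same factor~\cite{JNL26}. To our knowledge, it has remained open whether the advantage at a fixed $\eps$ can be more than a constant factor for any statistical problem on classical data. We show that it can. In fact, classical sample complexity is not bounded by any function of quantum sample complexity and $\eps$.

\subsection{Our Contributions}
Our starting point is an idea of Joseph, Mao, and Roth~\cite{JMR20}. Given a two-player communication problem, they hand each user the input of a randomly chosen player, and they show that $n$ sequentially interactive private users are then worth about $n\eps^2$ bits of communication. We use this embedding with eight players. Our first step shows that the classical lower bound survives more players, and also full interaction, when the communication lower bound comes from discrepancy. Throughout, $0 < \eps \leq 1$.

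\begin{theorem}[Informal version of Theorem~\ref{thm:red}]
Let $\R$ be a communication problem with a constant number of players and small discrepancy $\disc(\R)$. Every fully interactive classical $\eps$-locally private protocol for its multi-user analogue needs $\Omega\left(\frac{1}{\eps^2}\log\frac{1}{\disc(\R)}\right)$ users.
\end{theorem}

Quantum users escape this bound. We construct an \emph{edge parity} problem with exponentially small discrepancy. The analyst can nevertheless make progress on it by jointly measuring eight private states, each prepared independently by one user.

\begin{theorem}[Informal version of Corollary~\ref{cor:lb} and Theorem~\ref{thm:ub}]
For every large $m$ there is a binary hypothesis testing problem on records of $2m+3$ bits whose classical $\eps$-locally private sample complexity is $\Theta(m/\eps^2)$, even with full interaction. A two-round quantum $\eps$-locally private protocol solves it with $O(\eps^{-18})$ users, independently of $m$. A related search problem has the same classical complexity and a noninteractive quantum protocol with $O(\eps^{-16})$ users.
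\end{theorem}

The quantum protocols ask little of the users. They share no entanglement, each speaks once, and each sends either one bit or $m$ unentangled qubits. Privacy is pure and holds against an analyst who deviates arbitrarily. The classical lower bound also covers $(\eps,\delta)$-privacy for $\delta \leq \eps^2/(48n)$.

Finally, a reduction in the other direction shows that $\log|\X|$ is the right order.

\begin{theorem}[Informal version of Theorem~\ref{thm:sim}]
Every sequentially interactive quantum $\eps$-locally private protocol with $n$ users and data universe $\X$ can be simulated by a classical one with $O(n^5\log|\X|)$ users.
\end{theorem}

Thus, for fixed $\eps$, the largest classical cost of a problem that a constant number of sequentially interactive quantum users can solve is $\Theta(\log|\X|)$. The separation is asymptotic. Its constants are very large, and it appears only once $m$ exceeds a polynomial in $1/\eps$.

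\subsection{Related Work}
\label{subsec:rel}
Yoshida and Hayashi~\cite{YH20} showed that every private quantum encoding of a bit can be produced from a private classical one, and Yoshida~\cite{Y25} showed that this fails for three or more values. Nam, Park, Lee, and Bae~\cite{NPLB25} found the first advantage for an inference task. The closest results to ours are those of Yoshida~\cite{Y26} and Jung, Nam, and Lee~\cite{JNL26}. They show that for the tests of~\cite{NPLB25} on a universe of size $v$, the ratio of optimal error exponents tends to $\frac{v(v-1)}{2\lfloor v/2\rfloor\lceil v/2\rceil}$ as $\eps \to 0$. Error exponents would miss our separation. Edge parity has a classical protocol with error $2^{m+3}e^{-\Omega(n\eps^2)}$, so its classical difficulty lies in the prefactor.

Large quantum advantages are known in two neighboring settings. Angrisani and Kashefi~\cite{AK22} obtain one under local privacy when the data are themselves quantum. Alabi and Khabiboulline~\cite{AK26} obtain one for the accuracy of two-party private Hamming distance, in a model where the parties follow the protocol honestly.

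On the classical side, McGregor et al.~\cite{MMPRTV10} connected privacy with communication and information cost. Duchi and Rogers~\cite{DR19} and Joseph et al.~\cite{JMNR19} used the product structure of transcripts to prove fully interactive lower bounds. Our first reduction combines that structure and the embedding of~\cite{JMR20} with two other known ideas: discrepancy bounds information cost~\cite{BW16}, and a group of $n$ local users has expected privacy loss $O(n\eps^2)$~\cite{BNS18}.

We move beyond two players because entanglement gives two players at most an exponential saving in communication~\cite{SZ08}. With three players, the ratio of entangled to classical bias in XOR games is unbounded~\cite{PWPVJ08,BV13}, but the entangled bias in those examples tends to zero, which is too weak for our purposes. We need games in which it stays constant, as discussed in~\cite{BV13,BBBLL19}. Section~\ref{subsec:ep} builds such a game as a tool. The game belongs to the family of Bell inequalities from graph states~\cite{GTHB05,AHMP20}, and the matrix in Lemma~\ref{lem:rank} resembles the one used to test local Clifford equivalence~\cite{VDD04}. We reduce to quadratic strategies in the manner of Gowers and Wolf~\cite{GW10}, using the dual function argument that Manners~\cite{M21} calls stashing and the inverse theorem of Gowers, Green, Manners, and Tao~\cite{GGMT25}. Replacing shared entanglement by a joint measurement at the receiver is an idea from key distribution~\cite{BHM96}, and a related device appears in communication complexity~\cite{G20}.

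\subsection{Organization}
Section~\ref{sec:prelims} defines the models. Section~\ref{sec:red} derives classical sample complexity lower bounds from discrepancy, and Section~\ref{sec:sep} uses them to separate classical from quantum protocols. Section~\ref{sec:sim} gives the classical simulation, and Section~\ref{sec:disc} lists open problems.

\section{Preliminaries}
\label{sec:prelims}
We describe communication problems, then classical and quantum local privacy, and then the statistical problems that connect them.

\subsection{Multi-player Setting}

\begin{definition}
A \emph{$k$-player problem} consists of a finite set $\Theta$ of instances, a \emph{view} $v_i \colon \Theta \to V_i$ for each player $i \in \{0,\ldots,k-1\}$, and a relation $\R \subseteq \Theta \times \mathcal{Z}$ listing the correct outputs. The sets $V_i$ and $\mathcal{Z}$ are finite.
\end{definition}

Discrepancy measures how well the players can correlate with a function when each uses only her own view.

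\begin{definition}
For $F \colon \Theta \to \mathbb{R}$, let
$$\disc(F) = \max_{f_i \colon V_i \to [-1,1]} \Big|\E_{x}\, F(x)\prod_i f_i(v_i(x))\Big|,$$
where $x$ is uniform in $\Theta$. For $z \in \mathcal{Z}$, let $s_z(x) = 1$ if $(x,z) \in \R$ and $s_z(x) = -1$ otherwise. The \emph{discrepancy} of $\R$ is $\disc(\R) = \max_z \disc(s_z)$.
\end{definition}

\subsection{Differential Privacy}
In a \emph{fully interactive classical protocol}, user $j \in [n]$ holds a record $D_j$ from a finite universe $\X$. The analyst repeatedly chooses a user to speak, based on public randomness and the messages so far. Messages come from a countable set. Users have private coins and memory and may speak any number of times. The protocol halts with probability one. Its \emph{transcript} $\pi$ consists of the public randomness and all messages, and its output is a function $z(\pi)$. It is \emph{sequentially interactive} if each user speaks once, and \emph{noninteractive} if in addition no message depends on another.

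\begin{definition}
A classical protocol is \emph{$(\eps,\delta)$-locally private} if $\Pr_D[\pi \in E] \leq e^\eps \Pr_{D'}[\pi \in E] + \delta$ for every event $E$ and all $D, D' \in \X^n$ that differ in one record. It is \emph{$\eps$-locally private} if this holds with $\delta = 0$.
\end{definition}

Because the users' coins are independent, the transcript has a density of the form
\begin{equation}
\label{eq:rect}
p_D(\pi) = \prod_{j=1}^n \phi_j(\pi, D_j).
\end{equation}
Here $\phi_j(\pi,r)$ is the probability that user $j$, holding $r$, sends her messages in $\pi$ when she is shown the rest of $\pi$ as it unfolds. The base measure is the law of the public randomness times counting measure on complete message sequences.

\subsection{Quantum Local Privacy}
All quantum systems are finite-dimensional. We write $\rho \preceq \sigma$ if $\sigma - \rho$ is positive semidefinite.

\begin{definition}[\cite{YH20}]
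\label{def:qrand}
A \emph{quantum $\eps$-randomizer} is a family of density matrices $(\rho_r)_{r \in \X}$ with $\rho_r \preceq e^\eps \rho_{r'}$ for all $r, r' \in \X$.
\end{definition}

In a \emph{prepare-and-send} protocol, the analyst assigns each user a quantum $\eps$-randomizer, and she sends the state for her record. Each user acts once. The protocol runs in rounds: the analyst assigns randomizers to a new group of users, receives their states, and may measure everything he holds before the next round. A one-round protocol is \emph{noninteractive}. Our main separations use only this model. Our simulation applies to the following stronger one.

\begin{definition}
\label{def:qseq}
In a \emph{sequentially interactive quantum protocol}, the analyst has a quantum memory. For $j = 1,\ldots,n$, he applies a channel to it and sends part of the result to user $j$. She applies a channel $\Phi_{j,r}$ determined by her record $r$ and returns its output. A final measurement produces the answer. The protocol is \emph{$\eps$-locally private} if $e^\eps\Phi_{j,r'} - \Phi_{j,r}$ is completely positive for all $j,r,r'$.
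\end{definition}

This includes prepare-and-send protocols, as well as protocols in which the analyst distributes an entangled state among the users. Whatever the analyst does, his final states on neighboring databases satisfy $\omega_D \preceq e^\eps\omega_{D'}$. Everything that he can observe is therefore $\eps$-differentially private.

\subsection{Multi-user Setting}
The next definition is the embedding of~\cite{JMR20} with $k$ players in place of two.

\begin{definition}
The \emph{multi-user analogue} of a $k$-player problem has universe $\X = \{(i,v) : 0 \leq i < k,\ v \in V_i\}$. We call $i$ the \emph{label} of the record $(i,v)$. On instance $x$, records are drawn i.i.d.\ from the uniform distribution $P_x$ on the $k$ points $(i,v_i(x))$. A protocol \emph{solves} the problem if, for every $x$, its output $z$ satisfies $(x,z) \in \R$ with probability at least $2/3$.
\end{definition}

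When $\R$ is a Boolean function, this is a test between two composite hypotheses about the distribution of the records.

\section{First Reduction: From Discrepancy to Sample Complexity}
\label{sec:red}
By~\eqref{eq:rect}, the likelihood of a transcript is a product with one factor for each player. Privacy makes these factors typically at most $e^{O(n\eps^2+k)}$, and discrepancy limits how well such a product can correlate with the answer.

\begin{theorem}
\label{thm:red}
Let $\R$ be a $k$-player problem. Suppose that a fully interactive classical $(\eps,\delta)$-locally private protocol with $n$ users solves its multi-user analogue, where $\delta \leq \eps^2/(48n)$. Then
$$\ln\frac{1}{6\disc(\R)} \leq 12k\,(9n\eps^2 + k + 1).$$
\end{theorem}
\begin{proof}
We use a standard estimate on privacy loss.

\begin{claim}
\label{claim:loss}
Let $p,p'$ be the transcript densities on two neighboring databases. Let $Z = \ln(p/p')$, with infinite values allowed, and let $E$ be the event $|Z| > 2\eps$. Then $p(E) \leq 4\delta/\eps$ and $\E_p[Z \mathbf{1}_{E^c}] \leq 8\eps^2 + 4\delta/\eps$.
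\end{claim}
\begin{proof}
For $E_+ = \{p > e^{2\eps}p'\}$, privacy gives $p(E_+) \leq e^{-\eps}p(E_+) + \delta$. Since $1 - e^{-\eps} \geq \eps/2$, we get $p'(E_+) \leq p(E_+) \leq 2\delta/\eps$. Exchanging $p$ and $p'$ shows that both $p(E)$ and $p'(E)$ are at most $4\delta/\eps$. For $|t| \leq 2$ we have $t \leq 1 - e^{-t} + 2t^2$. Hence $\E_p[Z\mathbf{1}_{E^c}] \leq p(E^c) - p'(E^c) + 8\eps^2 \leq p'(E) + 8\eps^2$.
\end{proof}

For uniform $x$, correctness gives $\E[s_{z(\pi)}(x)] \geq 1/3$. The users' labels are independent of $x$, so we can fix labels $\ell_1,\ldots,\ell_n$ for which this still holds. Let $D(x)$ be the database with records $(\ell_j, v_{\ell_j}(x))$. Fix also an arbitrary record $r_* \in \X$.

\underline{Bounding the factors.} Fix $x$, write $D = D(x)$, and draw $\pi$ from $p_D$. Define
$$Z_j = \ln\frac{\phi_j(\pi,D_j)}{\phi_j(\pi,r_*)}, \qquad Y_i = \sum_{j : \ell_j = i} Z_j, \qquad \tilde Y_i = \sum_{j : \ell_j = i} Z_j\mathbf{1}\{|Z_j| \leq 2\eps\}.$$
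By~\eqref{eq:rect}, $Z_j$ is the privacy loss between $D$ and the database in which $D_j$ is replaced by $r_*$. By Claim~\ref{claim:loss}, the probability that some $|Z_j|$ exceeds $2\eps$ is at most $4n\delta/\eps \leq \eps/12$. Outside this event, $Y_i = \tilde Y_i$ for every $i$. The claim also gives $\sum_i \E \tilde Y_i \leq 8n\eps^2 + 1$.

Next, $e^{-Y_i} = p_{D'}(\pi)/p_D(\pi)$, where $D'$ replaces all records with label $i$ by $r_*$. So $\E e^{-Y_i} \leq 1$, and the negative part of $Y_i$ has expectation at most $1$. Since $\sum_i |\tilde Y_i| \leq 2n\eps$ always, the negative parts of the $\tilde Y_i$ have total expectation at most $k + 2n\eps \cdot \eps/12$. Therefore
$$\sum_i \E \max(\tilde Y_i, 0) \leq 9n\eps^2 + k + 1.$$
Let $\tau = 12(9n\eps^2+k+1)$, and call $(x,\pi)$ \emph{typical} if $Y_i \leq \tau$ for all $i$. By Markov's inequality, $(x,\pi)$ is atypical with probability at most $1/12 + \eps/12 \leq 1/6$.

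\underline{Applying discrepancy.} Let $p_*$ be the transcript density when every record is $r_*$. If $p_*(\pi) = 0$ and $p_{D(x)}(\pi) > 0$, then some $Y_i$ is $+\infty$ and $(x,\pi)$ is atypical. If $p_*(\pi) > 0$, define $f_i^\pi(v)$ to be
$$\prod_{j : \ell_j = i}\frac{\phi_j(\pi,(i,v))}{\phi_j(\pi,r_*)}$$
when this product is at most $e^\tau$, and $0$ otherwise. Then
$$\E\left[s_{z(\pi)}(x)\mathbf{1}\{(x,\pi)\text{ typical}\}\right] = \E_{\pi \sim p_*}\,\E_x\, s_{z(\pi)}(x)\prod_i f_i^\pi(v_i(x)) \leq e^{k\tau}\disc(\R).$$
It follows that $1/3 \leq 1/6 + e^{k\tau}\disc(\R)$, which rearranges to the theorem.
\end{proof}

\section{Separating Classical and Quantum Protocols}
\label{sec:sep}
We now define edge parity and use Theorem~\ref{thm:red} to show that classical protocols need many users to solve it (Corollary~\ref{cor:lb}). We then solve it with a constant number of quantum users (Theorem~\ref{thm:ub}).

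\subsection{The Edge Parity Problem $\ep$}
\label{subsec:ep}
Let $H$ be the graph on $\mathbb{Z}_8$ in which $i$ is adjacent to $i-1$, $i+1$, and $i+4$. No three elements of $\{1,-1,4\}$, with repetition, sum to $0$ modulo $8$, so $H$ has no triangles. Given invertible matrices $M_0,\ldots,M_3 \in \F^{m \times m}$, define a matrix $\Gamma$ with $m \times m$ blocks indexed by $\mathbb{Z}_8$:
$$\Gamma_{i,i+1} = \Gamma_{i+1,i} = I \quad (i \in \mathbb{Z}_8), \qquad \Gamma_{i,i+4} = M_i, \quad \Gamma_{i+4,i} = M_i^\top \quad (0 \leq i \leq 3).$$
All other blocks are zero. This is the adjacency matrix of a graph $G$ on $N = 8m$ vertices, which is public.

An instance is a set of vertices, written as $x = (x_0,\ldots,x_7) \in (\F^m)^8$. Player $i$ has the view
$$v_i(x) = (x_i, (\Gamma x)_i) \in \F^{2m}.$$
That is, for each vertex in block $i$, she knows whether it lies in the set and the parity of its number of neighbors in the set. Let $q(x) = \sum_{\{s,t\} \in E(G)} x(s)x(t) \in \F$ be the parity of the number of edges inside the set. Note that
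\begin{equation}
\label{eq:polar}
q(x+x') = q(x) + q(x') + x^\top\Gamma x'.
\end{equation}

\begin{definition}
In the \emph{edge parity} problem $\ep(G)$, the goal is to output $q(x)$. In the \emph{parity prediction} problem $\pp(G,T)$, the goal is to output an odd number, at most $T$, of affine functions $\F^N \to \F$ whose majority value at $x$ is $q(x)$.
\end{definition}

In both multi-user analogues, $\X = \mathbb{Z}_8 \times \F^{2m}$, so $\log_2|\X| = 2m+3$. Write
$$\Lambda(f_0,\ldots,f_7) = \E_x\, (-1)^{q(x)}\prod_i f_i(v_i(x)).$$
We first bound $\Lambda$ when every $f_i$ is a quadratic phase, and then reduce the general case to this one. A \emph{quadratic} is a polynomial over $\F$ of degree at most two.

\begin{lemma}
\label{lem:rank}
Let $m \geq 9$, and choose $M_0,\ldots,M_3$ independently and uniformly among invertible matrices. With probability at least $1 - 2^{8 - 0.12m^2} > 0$, all quadratics $p_0,\ldots,p_7 \colon \F^{2m} \to \F$ satisfy
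$$\left|\Lambda\left((-1)^{p_0},\ldots,(-1)^{p_7}\right)\right| \leq 2^{-m/200}.$$
\end{lemma}
\begin{proof}
The \emph{polar form} of a quadratic $p$ is the symmetric bilinear form $p(v+v')+p(v)+p(v')+p(0)$. Write the polar form of $p_i$ at $(a,b),(a',b')$ as
$$a^\top A_i a' + a^\top B_i b' + b^\top B_i^\top a' + b^\top C_i b',$$
and let $A,B,C$ be the block diagonal matrices with these blocks. The polar form of the quadratic $R(x) = q(x) + \sum_i p_i(v_i(x))$ has matrix
$$K = \Gamma + A + B\Gamma + \Gamma B^\top + \Gamma C\Gamma.$$
We have $(\E_x (-1)^{R(x)})^2 = \E_h (-1)^{R(h)+R(0)}\,\E_x(-1)^{x^\top K h} \leq 2^{-\rank K}$. So it suffices to show that, with the stated probability, $\rank K > d := m/100$ for all $A,B,C$.

Suppose that $\rank K \leq d$, so that every block of $K$ has rank at most $d$. Adjacent vertices $i,j$ of $H$ have no common neighbor. Hence $(\Gamma C\Gamma)_{ij} = 0$ and
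\begin{equation}
\label{eq:block}
K_{ij} = \Gamma_{ij} + B_i\Gamma_{ij} + \Gamma_{ij}B_j^\top.
\end{equation}
Taking $j = i+1$ gives $B_{i+1} = (B_i + I + K_{i,i+1})^\top$. Put $L_i = B_0$ for even $i$ and $L_i = B_0^\top + I$ for odd $i$. By induction, $\rank(B_i + L_i) \leq id$ for $0 \leq i \leq 7$. For a matrix $L$, define the linear map $\varphi_L(M) = M + LM + ML^\top$ on $\F^{m\times m}$. Taking $j = i+4$ in~\eqref{eq:block} and using $L_{i+4} = L_i$, we obtain
\begin{equation}
\label{eq:low}
\rank \varphi_{L_i}(M_i) \leq d + id + (i+4)d \leq 11d \qquad (0 \leq i \leq 3).
\end{equation}

We claim that the image of every $\varphi_L$ has dimension at least $m^2/2$. Triangularize $L$ over the algebraic closure of $\F$, with diagonal $\xi_1,\ldots,\xi_m$. Then $\varphi_L = I \otimes I + L \otimes I + I \otimes L$ is triangular with diagonal entries $1 + \xi_s + \xi_t$. Partition the field into pairs $\{\xi,\xi+1\}$, and let $a_\xi$ and $b_\xi$ be the multiplicities of the two members of a pair among $\xi_1,\ldots,\xi_m$. The number of zero diagonal entries is $\sum 2a_\xi b_\xi \leq \frac12\sum(a_\xi+b_\xi)^2 \leq m^2/2$, with sums over pairs. This proves the claim.

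Now let the $M_i$ be uniform among all matrices, and fix $B_0$. By the claim, $\varphi_{L_i}(M_i)$ takes any given value with probability at most $2^{-m^2/2}$. At most $2^{22dm} = 2^{0.22m^2}$ matrices have rank at most $11d$. So~\eqref{eq:low} holds with probability at most $(2^{-0.28m^2})^4$. A union bound over the $2^{m^2}$ choices of $B_0$ gives failure probability at most $2^{-0.12m^2}$. Each $M_i$ is invertible with probability more than $1/4$, so conditioning on invertibility costs a factor of at most $2^8$.
\end{proof}

From now on, $G$ is a graph that satisfies the conclusion of Lemma~\ref{lem:rank}. For a real function $f$ on a vector space over $\F$, let $\partial_h f(v) = f(v)f(v+h)$. The Gowers $U^3$ norm is given by $\|f\|_{U^3}^8 = \E_{v,h_1,h_2,h_3}\,\partial_{h_1}\partial_{h_2}\partial_{h_3}f(v)$. The next lemma is a generalized von Neumann inequality, in the sense of~\cite{GW10}, for our views.

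\begin{lemma}
\label{lem:gvn}
For all $f_0,\ldots,f_7 \colon \F^{2m} \to [-1,1]$ and every $i$, $|\Lambda(f_0,\ldots,f_7)| \leq \|f_i\|_{U^3}$.
\end{lemma}
\begin{proof}
We use only that the blocks of $\Gamma$ on edges of $H$ are invertible. Since rotations are automorphisms of $H$, we may take $i = 0$. Split the other players into $J_1 = \{1,2,4\}$, $J_2 = \{3,5\}$, and $J_3 = \{6,7\}$.

We first show that for each $S = \{0\} \cup J_t$, the linear map $x \mapsto (v_s(x))_{s \in S}$ is onto. Set $x_s$ to its desired value for each $s \in S$. Then go through the pairs $(s,w)$ below from left to right, choosing $x_w$ so that $(\Gamma x)_s$ takes its desired value.
$$\begin{array}{c|l}
S & \text{pairs } (s,w) \\ \hline
\{0,1,2,4\} & (1,5),\ (4,3),\ (2,6),\ (0,7) \\
\{0,3,5\} & (0,1),\ (3,2),\ (5,6) \\
\{0,6,7\} & (0,1),\ (6,2),\ (7,3)
\end{array}$$
In each pair, $w$ lies outside $S$, is adjacent to $s$, and is adjacent to no earlier $s$ in its row. So each step is possible and preserves the earlier ones.

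Let $U_t = \{h : v_j(h) = 0 \text{ for all } j \in J_t\}$. By the previous paragraph, $v_0$ maps $U_t$ onto $\F^{2m}$. Write $\Lambda = \E_x F(x)b_1(x)b_2(x)b_3(x)$, where $F(x) = (-1)^{q(x)}f_0(v_0(x))$ and $b_t(x) = \prod_{j \in J_t}f_j(v_j(x))$. The function $b_t$ is invariant under translation by $U_t$. If $|b| \leq 1$ and $b$ is invariant under a subspace $U$, then for every real function $\Psi$, Cauchy--Schwarz gives
$$(\E_x\, \Psi(x)b(x))^2 = \big(\E_x\, b(x)\,\E_{h \in U}\Psi(x+h)\big)^2 \leq \E_{h \in U}\E_x\,\partial_h\Psi(x).$$
The operators $\partial_h$ are multiplicative and preserve both boundedness and invariance. Applying this inequality three times, together with Jensen's inequality, yields
$$\Lambda^8 \leq \E_{h_1 \in U_1,\, h_2 \in U_2,\, h_3 \in U_3}\,\E_x\,\partial_{h_1}\partial_{h_2}\partial_{h_3}F(x).$$
Three derivatives remove the quadratic phase $(-1)^q$. The vectors $v_0(x)$, $v_0(h_1)$, $v_0(h_2)$, $v_0(h_3)$ are independent and uniform, so the right side is $\|f_0\|_{U^3}^8$.
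\end{proof}

We use the following consequence of the polynomial Freiman--Ruzsa theorem. The restriction $\eta \leq 1/2$ lets us absorb its implied constant into the exponent.

\begin{lemma}[Corollary 1.6 in Gowers, Green, Manners, and Tao~\cite{GGMT25}]
\label{lem:inv}
There is an absolute constant $C_0 \geq 1$ such that the following holds in every dimension $d$. If $f \colon \F^d \to [-1,1]$ has $\|f\|_{U^3} \geq \eta$, where $0 < \eta \leq 1/2$, then some quadratic $p$ satisfies $|\E_v f(v)(-1)^{p(v)}| \geq \eta^{C_0}$.
\end{lemma}

\begin{lemma}
\label{lem:disc}
There is an absolute constant $\kappa > 0$ such that $\disc(\ep(G)) \leq 2^{1-\kappa m}$ and $\disc(\pp(G,T)) \leq 2^{1 + T/2 - \kappa m}$.
\end{lemma}
\begin{proof}
Suppose that $|\Lambda(f_0,\ldots,f_7)| \geq \eta$, where $0 < \eta \leq 1/2$. Fix $i$ and define
$$g(v) = \E_x\Big[(-1)^{q(x)}\prod_{j \neq i}f_j(v_j(x)) \;\Big|\; v_i(x) = v\Big] \in [-1,1].$$
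The view $v_i(x)$ is uniform, so putting any function $f$ in position $i$ of $\Lambda$ gives the value $\E_v f(v)g(v)$. Taking $f = f_i$ shows that $\E_v g(v)^2 \geq \eta^2$. Taking $f = g$ and applying Lemma~\ref{lem:gvn} then shows that $\|g\|_{U^3} \geq \eta^2$. By Lemma~\ref{lem:inv}, we can replace $f_i$ by a quadratic phase and keep $|\Lambda| \geq \eta^{2C_0}$.

Do this for each of the eight players in turn. Lemma~\ref{lem:rank} then gives $\eta^{(2C_0)^8} \leq 2^{-m/200}$. Thus $\eta \leq 2^{-\kappa m}$ for $\kappa = 1/(200(2C_0)^8)$. Taking $\eta = \disc((-1)^q)/2$ proves the first bound.

For the second, let $z$ consist of affine functions $z_1,\ldots,z_t$ with $t \leq T$. Then $s_z(x)$ is $(-1)^{q(x)}$ times the majority of the signs $(-1)^{z_1(x)},\ldots,(-1)^{z_t(x)}$. Expand majority in its Fourier series. By Parseval and Cauchy--Schwarz, the absolute values of the coefficients sum to at most $2^{t/2}$. Each term is the sign of an affine function of $x$, and hence a product of signs that each depend on one $x_i$. So $\disc(s_z) \leq 2^{T/2}\disc((-1)^q)$.
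\end{proof}

Theorem~\ref{thm:red} with $k = 8$ now gives the classical lower bound.

\begin{corollary}
\label{cor:lb}
Let $m$ exceed a sufficiently large absolute constant, and let $1 \leq T \leq \kappa m$. If a fully interactive classical $(\eps,\delta)$-locally private protocol with $n$ users and $\delta \leq \eps^2/(48n)$ solves $\ep(G)$ or $\pp(G,T)$, then $n = \Omega(m/\eps^2)$.
\end{corollary}

This is tight: a noninteractive classical protocol can recover all of $x$ with $O(m/\eps^2)$ users (Appendix~\ref{app:classical}).

\subsection{Quantum Upper Bound for $\ep$}
\label{subsec:ub}
Our protocol \solver~never learns $x$. Its first round produces random affine functions, each of which agrees with $q$ at the unknown point $x$ with probability noticeably above $1/2$. This already solves parity prediction. An affine function can be evaluated from one bit of each view, so a classical second round recovers $q(x)$. Pseudocode appears in Appendix~\ref{app:code}. Let
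$$\lambda = \frac{e^\eps-1}{e^\eps+1}, \qquad \mu = \frac{\lambda}{8} = \Theta(\eps).$$

The classical steps use the noisy channel of~\cite{JMR20}. To \emph{ask} for a bit $f(v_i(x))$, the analyst picks a new user. If her label is $i$, she reports that bit with probability $(1+\lambda)/2$ and its complement otherwise. If her label is not $i$, she reports a uniform bit. This is $\eps$-private because $(1+\lambda)/(1-\lambda) = e^\eps$. Averaged over her record, the report is correct with probability exactly $(1+\mu)/2$. To \emph{poll} for the bit, the analyst asks a fixed odd number $O(\mu^{-2})$ of users and takes the majority. Each poll is then wrong with one fixed probability, at most $0.01$, independently of everything that came before.

The quantum steps use Pauli operators. For bit strings $a,b$, let $X^a\ket{y} = \ket{y+a}$ and $Z^b\ket{y} = (-1)^{b \cdot y}\ket{y}$, with inner products in $\F$. For $v = (a,b) \in \F^{2m}$, let
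$$W(v) = \begin{cases} Z^bX^a & \text{if } a \cdot b = 0, \\ \sqrt{-1}\,Z^bX^a & \text{if } a \cdot b = 1. \end{cases}$$
This operator is Hermitian, squares to $I$, and has trace zero unless $v = 0$. A user in \emph{slot} $i$ with record $(i',v)$ sends the $m$-qubit state
\begin{equation}
\label{eq:state}
\rho^{(i)}_{(i',v)} = \begin{cases} 2^{-m}(I + \lambda W(v)) & \text{if } i' = i \text{ and } v \neq 0, \\ 2^{-m}I & \text{otherwise.} \end{cases}
\end{equation}
All eigenvalues of these states lie between $2^{-m}(1-\lambda)$ and $2^{-m}(1+\lambda)$, so~\eqref{eq:state} is a quantum $\eps$-randomizer. Up to sign, $W(v)$ is a tensor product of one-qubit Pauli matrices. The state is therefore diagonal in a product basis and can be prepared without entanglement.

The analyst takes eight users, one in each slot, and measures their $N$ qubits in the orthonormal \emph{graph state basis}
$$\ket{G_u} = 2^{-N/2}\sum_{y \in \F^N}(-1)^{q(y) + u \cdot y}\ket{y}, \qquad u \in \F^N.$$
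This takes one controlled-$Z$ gate for each edge of $G$ and one Hadamard gate for each vertex.

One correction term is needed. Since $\sum_i x_i \cdot (\Gamma x)_i = x^\top\Gamma x = 0$, an even number of the eight bits $x_i \cdot (\Gamma x)_i$ equal $1$. Let $c(x) \in \F$ be the parity of half that number.

\begin{lemma}
\label{lem:vote}
For every $x$, the outcome $u$ of this measurement satisfies $\E\,(-1)^{q(x) + c(x) + u \cdot x} \geq \mu^8$. The expectation is over the eight records and the measurement.
\end{lemma}
\begin{proof}
Let $W_x = \bigotimes_i W(v_i(x)) = (-1)^{c(x)}Z^{\Gamma x}X^x$. By~\eqref{eq:polar}, applying $X^x$ to $\ket{G_u}$ multiplies the amplitude at $y$ by $(-1)^{q(x) + u \cdot x + y \cdot \Gamma x}$. Applying $Z^{\Gamma x}$ removes the last term. Hence
\begin{equation}
\label{eq:eig}
W_x\ket{G_u} = (-1)^{q(x) + c(x) + u \cdot x}\ket{G_u}.
\end{equation}
Let $\bar\rho_i$ be the state in slot $i$, averaged over the user's record. The records are independent, so by~\eqref{eq:eig} the expectation in the lemma equals
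$$\tr\Big(W_x\bigotimes_i\bar\rho_i\Big) = \prod_i \tr\big(W(v_i(x))\,\bar\rho_i\big).$$
If $v_i(x) \neq 0$, then $\bar\rho_i = 2^{-m}(I + \mu W(v_i(x)))$ and the $i$th factor is $\mu$. If $v_i(x) = 0$, the factor is $1$.
\end{proof}

The analyst does not know which observable $W_x$ he should measure. By~\eqref{eq:eig}, one measurement handles all of them at once.

\begin{theorem}
\label{thm:ub}
Let $T_0$ be the least odd integer that is at least $6\mu^{-16}$.
\begin{enumerate}
\item For every $T \geq T_0$, a noninteractive prepare-and-send $\eps$-locally private protocol solves $\pp(G,T)$ with $O(\eps^{-16})$ users.
\item A two-round prepare-and-send $\eps$-locally private protocol, whose second round is classical, solves $\ep(G)$ with $O(\eps^{-18})$ users.
\end{enumerate}
\end{theorem}
\begin{proof}
Every user will act once, through one of the $\eps$-randomizers above, so both protocols are private.

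In the first round, the analyst polls for the eight bits $x_i \cdot (\Gamma x)_i$ and computes an estimate $\hat c$ that equals $c(x)$ with probability at least $0.92$. In the same round he measures $T_0$ groups of eight users and obtains independent outcomes $u_1,\ldots,u_{T_0}$. This takes $8T_0 + O(\mu^{-2}) = O(\eps^{-16})$ users.

For parity prediction, he outputs the functions $y \mapsto u_t \cdot y + \hat c$. By Lemma~\ref{lem:vote} and Hoeffding's inequality, the majority of the bits $u_t \cdot x$ differs from $q(x)+c(x)$ with probability at most $\exp(-T_0\mu^{16}/2) \leq e^{-3}$. The total error is below $1/3$.

For edge parity, he runs a second round. For each $t$ and $i$ he polls for $(u_t)_i \cdot x_i$, and he lets $w_t$ be the sum of the eight results. Then $w_t = u_t \cdot x + e_t$. The error bits $e_t$ are independent of each other and of the first round, and $\E(-1)^{e_t} \geq 0.98^8 \geq 0.8$. So the $w_t$ are independent, and $\E(-1)^{q(x)+c(x)+w_t} \geq 0.8\mu^8$. He outputs $\hat c$ plus the majority of the $w_t$. The error is at most $0.08 + \exp(-0.64\,T_0\mu^{16}/2) < 1/3$. The second round takes $O(T_0\mu^{-2}) = O(\eps^{-18})$ users.
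\end{proof}

For fixed $\eps$ and growing $m$, Corollary~\ref{cor:lb} and Theorem~\ref{thm:ub} give a gap of $O(1)$ against $\Theta(\log|\X|)$ for both $\ep(G)$ and $\pp(G,\sqrt m)$. The noninteractive protocol has sixteen roles. At a constant factor cost, each user can draw her role at random and announce it. All users then apply the same quantum randomizer, as in~\cite{NPLB25,Y26}.

These problems promise that the distribution is some $P_x$. If the analyst may distribute entanglement, the same gap arises in estimating a bounded statistic of an \emph{arbitrary} distribution. Define $\psi \colon \X^8 \to \{-1,0,1\}$ by $\psi(r_0,\ldots,r_7) = (-1)^{q(x)+c(x)}$ if there is an $x$ with $r_i = (i,v_i(x))$ for all $i$, and $\psi = 0$ otherwise. Let $\psi(P)$ be its mean on eight independent draws from $P$.

\begin{corollary}
\label{cor:ustat}
Let $0 < \alpha < 1$. An $\eps$-locally private protocol in the model of Definition~\ref{def:qseq} estimates $\psi(P)$ to within $\alpha$, with probability at least $2/3$ for every $P$, using $O(\eps^{-16}\alpha^{-2})$ users who each send one bit simultaneously. For $\alpha < 8^{-8}$ and large $m$, every fully interactive classical $\eps$-locally private protocol needs $\Omega(m/\eps^2)$ users.
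\end{corollary}
\begin{proof}
Give each group of eight users the blocks of one copy of $\ket{G_0}$. The user in slot $i$ reports a sign. If her record is $(i,v)$, she obtains it from the measurement $\{(I \pm \lambda W(v))/2\}$, and otherwise she reports a uniform sign. Every measurement operator lies between $\frac{1-\lambda}{2}I$ and $\frac{1+\lambda}{2}I$, so this is $\eps$-private. By~\eqref{eq:polar}, $Z^bX^a\ket{G_0} = \pm\ket{G_{b+\Gamma a}}$, which is orthogonal to $\ket{G_0}$ unless $b = \Gamma a$. Together with~\eqref{eq:eig}, this shows that the product of the eight signs has mean $\lambda^8\psi(P)$. Averaging $O(\lambda^{-16}\alpha^{-2})$ groups gives the upper bound.

Since $\psi(P_x) = 8^{-8}(-1)^{q(x)+c(x)}$, an estimate to within $\alpha < 8^{-8}$ determines $q(x)+c(x)$. Splitting according to the eight bits $x_i \cdot (\Gamma x)_i$ gives $\disc((-1)^{q+c}) \leq 2^8\disc((-1)^q)$. Lemma~\ref{lem:disc} and Theorem~\ref{thm:red} give the lower bound.
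\end{proof}

\section{Second Reduction: Classical Simulation}
\label{sec:sim}
We now show that a constant number of quantum users can always be replaced by $O(\log|\X|)$ classical users. For a quantum randomizer $(\rho_r)$ and a distribution $P$ on $\X$, write $\rho_P = \sum_r P(r)\rho_r$. The simulation is based on the fact that classical users can privately learn a description of $\rho_P$ at a cost that does not depend on its dimension.

\begin{lemma}
\label{lem:est}
Let $(\rho_r)_{r \in \X}$ be a quantum $\eps$-randomizer with $|\X| \geq 2$, and let $0 < \alpha < 1$. There is a noninteractive classical $\eps$-locally private protocol with $O(\alpha^{-4}\log|\X|)$ users that, on records drawn i.i.d.\ from any $P$, outputs a distribution $Q$ with $\E\|\rho_Q - \rho_P\|_1 \leq \alpha$.
\end{lemma}

The proof reduces the problem to Euclidean mean estimation and applies the local projection mechanism of B{\l}asiok et al.~\cite{BBNS19} and Bassily~\cite{B19}. It appears in Appendix~\ref{app:est}.

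\begin{theorem}
\label{thm:sim}
Let $\mathcal{A}$ be a sequentially interactive quantum $\eps$-locally private protocol with $n$ users and $|\X| \geq 2$, and let $0 < \eta < 1$. There is a sequentially interactive classical $\eps$-locally private protocol with $O(n^5\eta^{-4}\log|\X|)$ users whose output, on records drawn i.i.d.\ from any $P$, is within total variation distance $\eta$ of the output of $\mathcal{A}$.
\end{theorem}
\begin{proof}
Let $\Psi_{j,r}$ be the channel that step $j$ applies to the analyst's whole memory when user $j$ holds $r$. Put $\Psi_{j,P} = \sum_r P(r)\Psi_{j,r}$. Each user acts once and the records are independent, so the analyst's state after step $j$ is $\omega_j = \Psi_{j,P}(\omega_{j-1})$.

The classical analyst keeps a description of a state $\sigma_j$, starting from $\sigma_0 = \omega_0$. Given $\sigma_{j-1}$, the family $\rho_r = \Psi_{j,r}(\sigma_{j-1})$ is a quantum $\eps$-randomizer by Definition~\ref{def:qseq}. He applies Lemma~\ref{lem:est} to it with new users and $\alpha = \eta/n$, obtains $Q$, and sets $\sigma_j = \rho_Q$. Channels contract trace distance, so
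$$\E\|\sigma_j - \omega_j\|_1 \leq \E\|\rho_Q - \rho_P\|_1 + \E\|\Psi_{j,P}(\sigma_{j-1}) - \Psi_{j,P}(\omega_{j-1})\|_1 \leq \frac{\eta}{n} + \E\|\sigma_{j-1} - \omega_{j-1}\|_1.$$
Hence $\E\|\sigma_n - \omega_n\|_1 \leq \eta$. He finishes by sampling the outcome of the final measurement on $\sigma_n$. Each of the $n$ steps takes $O(n^4\eta^{-4}\log|\X|)$ users.
\end{proof}

For constant $n$, $\eta$, and $\eps$, this bound is $O(\log|\X|)$, which matches Corollary~\ref{cor:lb}.

\section{Discussion and Open Problems}
\label{sec:disc}
Embedding a communication problem in a statistical one shows that quantum messages can save an unbounded factor in locally private sample complexity, with classical data and a fixed privacy level. Three questions remain.
\begin{enumerate}
\item Our protocols use $\eps^{-16}$ or more users. Is there a problem that needs only $O(\eps^{-2})$ quantum users, uniformly as $\eps \to 0$, but $\Omega(\eps^{-2}\log|\X|)$ classical users?

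\item Theorem~\ref{thm:sim} is tight in $|\X|$, but we have no reason to think that $n^5$ is tight. Do $O(n\log|\X|)$ classical users always suffice?

\item Our distributions have eight points in their support, and our graph is chosen at random. How large can the advantage be at constant $\eps$ for the two-point distributions of~\cite{JMR20}? Can the graph be made explicit?
\end{enumerate}

\appendix
\section{Appendix}
\subsection{Pseudocode for \solver}
\label{app:code}
\begin{algorithm}[H]
\caption{\solver}
\begin{algorithmic}[1]
\Procedure{\solver}{$\eps, G$}
\State Poll for $x_i \cdot (\Gamma x)_i$ for each $i \in \mathbb{Z}_8$, and let $h$ count the ones \Comment{Round 1}
\State $\hat c \gets \lfloor h/2 \rfloor \bmod 2$
\For{$t = 1,\ldots,T_0$ in parallel}
  \State Assign eight new users to slots $0,\ldots,7$ and receive their states~\eqref{eq:state}
  \State Measure these states jointly in the basis $\{\ket{G_u}\}$ to obtain $u_t$
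\EndFor
\For{$t = 1,\ldots,T_0$ in parallel} \Comment{Round 2}
  \State Poll for $(u_t)_i \cdot x_i$ for each $i \in \mathbb{Z}_8$
  \State $w_t \gets$ the sum of the eight results modulo $2$
\EndFor
\State Output $\hat c + \mathrm{Majority}(w_1,\ldots,w_{T_0})$ modulo $2$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Classical Upper Bound for $\ep$}
\label{app:classical}
By the Gilbert--Varshamov bound, for every $L$ at least a constant multiple of $m$ there is a binary code with $2^m$ codewords, length $L$, and distance at least $L/4$. For each $i$, ask one user for each bit of the codeword of $x_i$, as in Section~\ref{subsec:ub}, and decode to the nearest codeword. By Hoeffding's inequality, a given wrong codeword is at least as close as the right one with probability at most $\exp(-L\mu^2/8)$. So $8L$ users recover $x$ with error at most $2^{m+3}\exp(-L\mu^2/8)$, and $L = O(m/\eps^2)$ suffices. The analyst then outputs $q(x)$ for $\ep(G)$, or the constant function with that value for $\pp(G,T)$.

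\subsection{Proof of Lemma~\ref{lem:est}}
\label{app:est}
\begin{proof}
Let $\sigma$ be one of the states $\rho_r$. All of them have the same support, so we may assume that $\sigma$ is invertible. Define
$$A_r = \sigma^{-1/2}\rho_r\sigma^{-1/2} - I, \qquad w_r = \sigma^{1/4}A_r\sigma^{1/4}, \qquad w_P = \sum_r P(r)w_r.$$
By Definition~\ref{def:qrand}, $A_r$ has operator norm at most $\beta := e^\eps - 1 \leq 2$. Since $\sigma^{1/4}$ has Schatten $4$-norm $1$, H\"older's inequality gives
$$\|w_r\|_2 \leq \beta, \qquad \|\rho_Q - \rho_P\|_1 = \|\sigma^{1/4}(w_Q - w_P)\sigma^{1/4}\|_1 \leq \|w_Q - w_P\|_2.$$
It is therefore enough to estimate $w_P$ in the real Euclidean space of Hermitian matrices.

We use a variant of the randomizer of Duchi, Jordan, and Wainwright~\cite{DJW13}. Each of $n'$ users is assigned an independent public standard Gaussian vector $g$ in this space. On record $r$, she reports a sign $b$ with mean $\lambda\beta^{-1}\|w_r\|_2\sgn\langle g,w_r\rangle$, where $\lambda = (e^\eps-1)/(e^\eps+1)$. This mean lies in $[-\lambda,\lambda]$, so the report is $\eps$-private. Let $Y = \sqrt{\pi/2}\,(\beta/\lambda)\,bg$. For $w \neq 0$ we have $\E[g\sgn\langle g,w\rangle] = \sqrt{2/\pi}\,w/\|w\|_2$, so $\E Y = w_P$.

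Let $\bar Y$ be the average of the users' vectors $Y$. The analyst outputs a distribution $Q$ that minimizes $\|\bar Y - w_Q\|_2$. Then $w_Q$ is the projection of $\bar Y$ onto a convex set containing $w_P$, so
$$\|w_Q - w_P\|_2^2 \leq \langle \bar Y - w_P,\, w_Q - w_P\rangle \leq 2\max_{r \in \X}|\langle \bar Y - w_P,\, w_r\rangle|.$$
Since $\beta/\lambda = e^\eps + 1 \leq 4$, we have $|\langle Y,w_r\rangle| \leq 6|\langle g,w_r\rangle|$, and $\langle g,w_r\rangle$ is a centered Gaussian of variance at most $4$. Thus $\langle \bar Y - w_P, w_r\rangle$ is an average of $n'$ independent centered variables that are subgaussian with an absolute constant. The expected maximum over $r$ is $O(\sqrt{\log|\X|/n'})$. By Jensen's inequality, $\E\|\rho_Q - \rho_P\|_1 = O((\log|\X|/n')^{1/4})$, which is at most $\alpha$ for some $n' = O(\alpha^{-4}\log|\X|)$.
\end{proof}

\end{document}
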